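# Semi-Verified Mean Estimation: The Limits of Trusted Samples in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-verified learning, a learner holds $k$ trusted samples and $n$ untrusted points. Only an $\alpha$-fraction of the untrusted points are genuine, and an adversary chooses the rest after seeing them. Existing methods reduce the untrusted data to a short list of candidates and use the trusted samples to select one. It has remained open how much better the two sources can be combined. We determine the minimax error for the mean of a $d$-dimensional Gaussian with identity covariance. For $n\ge d/\alpha$ and $1\le k\le \alpha\,d^{c/\log(1/\alpha)}$, where $c$ is an absolute constant, it is

$$\Theta\left(\frac{\sqrt{\log(1/\alpha)}}{k^{1/4}}+\frac{\log(1/\alpha)}{\sqrt{\log(n/d)}}+\frac1\alpha\sqrt{\frac dn}\right).$$

The main difficulty is to show that polynomially many trusted samples cannot reduce the last term. We construct a dataset with $\exp(d^{c/\log(1/\alpha)})$ subsets whose means are well separated and each of which is distributed exactly as an i.i.d. Gaussian sample. The same construction shows that, for distributions with bounded covariance, the error $\Theta(\alpha^{-1/2})$ attained with one trusted sample remains optimal with $d^{c/\log(1/\alpha)}/2$ of them.

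## 1 Introduction

Semi-verified learning (Charikar et al., 2017) models a learner with a small sample that it trusts and a large one that it does not. For example, a platform may audit a few measurements itself and collect the rest from anonymous contributors, most of whom may be malicious. The trusted sample is too small to estimate a high-dimensional parameter, and the untrusted sample has several equally valid explanations. The usual solution is *list decoding*: compute a few candidates from the untrusted data, and let the trusted data decide among them.

The optimal rates in this model have remained unknown even for a Gaussian mean. Chen et al. (2025) showed that a longer list and more trusted points give arbitrarily small error once $n$ is large enough. They point to optimal semi-verified rates as an open question, raised by Chaudhuri et al. (2025). Since $k$ trusted points can select among $e^{\Omega(k)}$ candidates, one might hope that longer lists also make up for a shortage of untrusted data.

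Ruling this out requires **far more ambiguity than earlier lower bounds provide**. Suppose a dataset has $\mathrm{poly}(d)$ well-separated explanations. Then $O(\log d)$ trusted points identify the right one. A hard instance for larger $k$ must therefore have many more explanations than data points. These explanations overlap heavily, yet each must look exactly like an independent Gaussian sample.

We build such instances from error-correcting codes and match them with an estimator. Table 1 summarizes the resulting rate. Throughout, $h=\log(1/\alpha)$.

**Table 1: Minimax error under Assumption 3.2.**

| Size of the untrusted dataset | Minimax error | Improves with $k$? |
|---|---|---|
| $d/\alpha\le n\le d/(\alpha^2h)$ | $\alpha^{-1}\sqrt{d/n}$ | No |
| $d/(\alpha^2h)\le n\le d\,\alpha^{-2\sqrt k}$ | $h/\sqrt{\log(n/d)}$ | No |
| $n\ge d\,\alpha^{-2\sqrt k}$ | $\sqrt h/k^{1/4}$ | Yes |

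**Contributions.** (i) In Section 4, we give an estimator and bound its error by a sum of three terms (Theorem 4.1). This is a finite-sample refinement of known identifiability arguments.

(ii) In Section 5, we prove that all three terms are necessary. The central result, Theorem 5.2, shows that the term $\alpha^{-1}\sqrt{d/n}$ survives polynomially many trusted points. It also applies to list decoders that output $\exp(d^{\Omega(1/h)})$ candidates.

(iii) Theorem 5.5 gives the corresponding lower bound for distributions with bounded covariance, the original setting of Charikar et al. (2017). Both results rest on the construction in Section 6.

## 2 Related Works

**List-Decodable and Semi-Verified Learning.** Under bounded covariance, Charikar et al. (2017) obtained error $\tilde O(\alpha^{-1/2})$ with $O(1/\alpha)$ candidates. Cherapanamjeri et al. (2020) attain error $O(\alpha^{-1/2})$ efficiently from $O(d/\alpha)$ points. Diakonikolas et al. (2018) proved this error optimal for lists whose size depends only on $\alpha$. For Gaussians with enough samples, they showed that the optimal error with $\mathrm{poly}(1/\alpha)$ candidates is $\Theta(\sqrt h)$.

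The closest work is Chen et al. (2025). They show that, for large $n$, Gaussian error $\varepsilon$ takes $L=\exp(\Theta(h^2/\varepsilon^2))$ candidates. Their efficient semi-verified algorithm uses $d^{O(\log L)}+\exp(L)$ untrusted points and $O(\varepsilon^{-2}\log L)$ trusted points. Our upper bound uses their covering theorem. A dependence on $\log(n/d)$ like that of our second term also occurs in missing-data models (Verchand et al., 2026).

**Algebraic Constructions.** Steinhardt (2017) used lines in a finite plane to plant polynomially many interchangeable cliques in a semi-random graph. We likewise plant interchangeable solutions, and we index data points by a local test and an answer to it, as in Feige et al. (1996).

Codes spanned by matrix minors were studied by Beelen et al. (2010). Sparse expanding systems of linear dependencies underlie the abelian high-dimensional expanders of Golowich (2023) and Dikstein et al. (2025). As we recall it, Mao (2026) uses points of algebraic curves in that setting to obtain many functions that are affine along an expanding set of directions. We claim no novelty for this idea, which appears here as Lemma 6.1 with a full proof. Our contribution is to turn such functions into statistical lower bounds with exactly Gaussian inliers.

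## 3 Problem Formulation

Fix $\alpha\in(0,1/4]$ and positive integers $d,n,k$ such that $N=\alpha n$ is an integer. Logarithms are natural, norms are Euclidean, and $\varphi_\nu$ is the density of $\mathcal N(\nu,I_d)$.

For an unknown $\mu\in\mathbb R^d$, $N$ *inliers* are drawn independently from $\mathcal N(\mu,I_d)$. A randomized adversary, who knows $\mu$ and the inliers, adds $n-N$ points and orders the result as $\mathcal D=(x_1,\dots,x_n)$. The learner receives $\mathcal D$ and *trusted samples* $y_1,\dots,y_k$. These are i.i.d. from $\mathcal N(\mu,I_d)$ and independent of $\mathcal D$. This is the model of Chen et al. (2025).

**Definition 3.1 (Minimax Error).** The minimax error $\mathcal E^*(n,k,d,\alpha)$ is the infimum of those $\varepsilon$ for which some estimator $\hat\mu$ satisfies $\mathbb P(\|\hat\mu-\mu\|\le\varepsilon)\ge0.9$ for every $\mu$ and every adversary.

We write
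$$\Lambda=d^{1/(110h)}.$$

**Assumption 3.2 (Scarce Trusted Data).** We have $n\ge d/\alpha$ and $k\le\alpha\Lambda$.

*Remark 3.3 (Discussion on Assumption 3.2).* The first condition says that there are at least $d$ inliers. For fixed $\alpha$, the second allows $k$ to grow as a small power of $d$. Some restriction on $k$ is necessary, because the trusted average alone has error $O(\sqrt{d/k})$. Only Theorem 5.2(a) needs the full strength of the second condition.

## 4 Algorithm for General Cases: Certify-and-Select

### 4.1 Algorithm 1: Certify-and-Select

The algorithm keeps a candidate only if some $N$ untrusted points behave like a Gaussian sample around it. The strength of this test depends on the amount of data. For a sufficiently large absolute constant $C_1$, set
$$\varepsilon=\frac{\sqrt h}{k^{1/4}}+\frac{C_1h}{\sqrt{\log(n/d)}}.$$

**Case 1: Limited Data ($\varepsilon>2\sqrt h$).** Set
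$$t=\lceil\alpha N/2\rceil,\qquad \rho=\sqrt{2d/(\alpha N)}+\sqrt{2\log(200e/\alpha)}.$$
A vector $\nu$ is *certified* if some $S\subseteq[n]$ of size $N$ satisfies
$$\Big\|\frac1t\sum_{i\in S'}x_i-\nu\Big\|<\rho\quad\text{for all }S'\subseteq S\text{ with }|S'|=t.\tag{1}$$

**Case 2: Sufficient Data ($\varepsilon\le2\sqrt h$).** Set $\rho=\varepsilon$ and $m=1+\lfloor\exp(C_0\log^2(2/\alpha)/\varepsilon^2)\rfloor$, with $C_0$ from Lemma B.1. Let $\mathcal Q_m$ be the class of intersections of at most $m$ open or closed halfspaces. A vector $\nu$ is *certified* if some $S\subseteq[n]$ of size $N$ satisfies
$$\sup_{Q\in\mathcal Q_m}\Big|\frac{|\{i\in S:x_i\in Q\}|}{N}-\int_Q\varphi_\nu\Big|<\frac1m.\tag{2}$$

> **Algorithm 1: Certify-and-Select**
>
> 1. **Input:** $\mathcal D$, $\alpha$, and the average $\bar y$ of the $k$ trusted samples. Start with $\mathcal L=\emptyset$.
> 2. **List Phase:** Scan $\mathbb Q^d$ in a fixed order. Add $\nu$ to $\mathcal L$ if it is certified and is farther than $2\rho$ from every current member.
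> 3. **Selection Phase:** Output the member of $\mathcal L$ nearest to $\bar y$, or $\bar y$ if $\mathcal L$ is empty.

The list is always finite. The algorithm establishes a statistical rate and is not computationally efficient.

### 4.2 Upper Bound for Certify-and-Select

**Theorem 4.1.** *For $n\ge d/\alpha$ and $k\ge1$, with probability at least $0.98$, Algorithm 1 satisfies*
$$\|\hat\mu-\mu\|\le C\left(\frac{\sqrt h}{k^{1/4}}+\frac{h}{\sqrt{\log(n/d)}}+\frac1\alpha\sqrt{\frac dn}\right),\tag{3}$$
*where $C$ is an absolute constant.*

The proof is in Appendix A.1.

*Remark 4.2 (Analysis of Theorem 4.1).* The first term balances the accuracy of the list against the cost of selecting from it. The second arises because high accuracy relies on Gaussian tails, and $n$ points reveal the tails in all directions only down to probability about $d/n$. The third is the noise in an average of about $\alpha^2n$ points. This is the overlap that must occur between some two of $\lceil2/\alpha\rceil$ candidate inlier sets.

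## 5 Lower Bounds and Optimality

### 5.1 Lower Bound under Sufficient Data

The first two terms of (3) follow from Fano's inequality, as shown in Appendix A.2.

**Theorem 5.1.** *If $n\ge d/\alpha$ and $d\ge100kh$, then*
$$\mathcal E^*\ge\max\left\{\frac{\sqrt h}{20\,k^{1/4}},\ \frac{h}{12\sqrt{\log(n/d)}}\right\}.$$

### 5.2 Lower Bound under Limited Data

Our main result concerns the third term. Its proof is in Appendix A.5.

**Theorem 5.2.** *Let $n\ge d/\alpha$ and $\Lambda\ge2$, and put $R=\frac1{8\alpha}\sqrt{d/n}$.*

*(a) If $k\le\alpha\Lambda$, then every estimator has $\|\hat\mu-\mu\|>R$ with probability at least $1/2$ on some instance.*

*(b) Consider any algorithm that computes a list of at most $e^\Lambda$ vectors from $\mathcal D$ alone. On some instance, with probability at least $1/2$, no member of the list is within $R$ of $\mu$.*

Assumption 3.2 gives $\Lambda\ge4$ and $d\ge(k/\alpha)^{110h}\ge100kh$. Hence both lower bounds apply.

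**Corollary 5.3 (Minimax Rate).** *Under Assumption 3.2, $\mathcal E^*(n,k,d,\alpha)$ equals the right side of (3) up to absolute constant factors.*

*Remark 5.4 (Comparison Between Upper and Lower Bounds).* Take $n=\Theta(d/\alpha)$. A learner who knew the inliers would have constant error. By Corollary 5.3, the optimal error is instead $\Theta(\alpha^{-1/2})$, whether the learner has one trusted point or $\alpha\Lambda$ of them. Reaching error $O(\sqrt h)$ requires $n=\Omega(d/(\alpha^2h))$. Once $n\ge d/(\alpha^2h)$, the second term of (3) dominates the third up to a constant. The rate is then tight for all $k\le d/(100h)$.

### 5.3 Lower Bound under Bounded Covariance

Without Gaussianity, the barrier remains however large $n$ is. The proof is in Appendix A.6.

**Theorem 5.5.** *Replace $\mathcal N(\mu,I_d)$ in Section 3 by an unknown distribution with mean $\mu$ and covariance at most $I_d$. If $k\le\Lambda/2$, then for every $n$, every estimator has $\|\hat\mu-\mu\|>1/(4\sqrt\alpha)$ with probability at least $1/2$ on some instance.*

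*Remark 5.6 (Optimality of Theorem 5.5).* For $n\ge Cd/\alpha$, one can compute $O(1/\alpha)$ candidates, one of which has error $O(\alpha^{-1/2})$ with high probability (Cherapanamjeri et al., 2020). The projection of $y_1-\mu$ onto their span has expected squared norm $O(1/\alpha)$. Selecting the candidate nearest to $y_1$ therefore gives error $O(\alpha^{-1/2})$ with probability $0.9$. Thus the first trusted point already achieves the optimal order for all $k\le\Lambda/2$.

## 6 Construction of the Hard Dataset

We arrange the data in an array with about $1/\alpha$ entries per row. Each codeword of a large code selects one entry from every row, and the selected entries will be the inliers. The code comes from the following lemma, proved in Appendix A.3.

**Lemma 6.1 (Locally Affine Functions).** *Let $A\ge4$ and $r\ge1$ be powers of two. Let $q=64A^2$, $\mathbb F=\mathbb F_q$ and $\Delta=4Ar$. There exist an $\mathbb F$-vector space $\mathcal V$ of dimension at most $4r+1$, vectors $e_1,\dots,e_\Delta\in\mathcal V$, and an $\mathbb F$-linear space $\mathcal F$ of functions $\mathcal V\to\mathbb F$ such that:*

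*(a) every nonzero linear form on $\mathcal V$ vanishes at $e_i$ for at most $\Delta/A$ indices $i$;*

*(b) for all $f\in\mathcal F$, $v\in\mathcal V$ and $i\in[\Delta]$, the map $s\mapsto f(v+se_i)$ is affine on $\mathbb F$;*

*(c) $\dim\mathcal F=2^r-1$, and $f(0)=0$ for every $f\in\mathcal F$.*

The next lemma, proved in Appendix A.4, converts this code into real vectors.

**Lemma 6.2 (Ambiguous Array).** *Suppose $\Lambda\ge2$, and let $A$ be the largest power of two not exceeding $1/\alpha$. There exist a set $\mathcal T$ of at most $d$ rows, vectors $z_{T,a}\in\mathbb R^d$ for $T\in\mathcal T$ and $a\in[A]$, and selections $a_f:\mathcal T\to[A]$ indexed by a finite set $\mathcal F$, with the following properties. Writing*
$$\theta_f=\frac1{|\mathcal T|}\sum_{T\in\mathcal T}z_{T,a_f(T)},$$

*(i) $\Lambda\log(8A)\le\log|\mathcal F|\le d/100$;*

*(ii) $\|\theta_f\|^2\le A/2$, and $\|\theta_f-\theta_{f'}\|^2\ge A/2$ whenever $f\ne f'$;*

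*(iii) the residuals $z_{T,a_f(T)}-\theta_f$ are orthogonal to $\theta_f$, and their Gram matrix $\Gamma\in\mathbb R^{\mathcal T\times\mathcal T}$ does not depend on $f$;*

*(iv) $\Gamma\preceq|\mathcal T|\,I$.*

*Remark 6.3 (Interpretation of Lemma 6.2).* Property (iv) says that every selection has covariance at most $I_d$. Property (iii) lets us make all selections Gaussian at once. We apply a Gaussian matrix to the array and add one noise vector to each row, with correlations that complement $\Gamma$. Because all selections have the same Gram matrix, the same noise makes each of them exactly i.i.d.

## 7 Conclusion

We determined the minimax error of semi-verified mean estimation with up to $\alpha\,d^{\Omega(1/\log(1/\alpha))}$ trusted points, for Gaussians and for distributions with bounded covariance. For Gaussians with $n\ge d/(\alpha^2h)$, the characterization extends to $k\le d/(100h)$. For smaller $n$, and under bounded covariance, we do not know whether the lower bounds persist for $k$ close to $d$. An array as in Lemma 6.2 with more selections would extend them. Attaining the full Gaussian rate with less computation is another direction for future work.

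## References

- P. Beelen, S. Ghorpade, T. Høholdt. Affine Grassmann codes. *IEEE Trans. Inf. Theory*, 2010.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. *STOC*, 2017.
- S. Chaudhuri, J. Li, T. Courtade. Robust estimation under heterogeneous corruption rates. 2025.
- Z. Chen, S. Compton, D. Kane, J. Li. High-accuracy list-decodable mean estimation. arXiv:2511.17822, 2025.
- Y. Cherapanamjeri, S. Mohanty, M. Yau. List decodable mean estimation in nearly linear time. *FOCS*, 2020.
- I. Diakonikolas, D. Kane, A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*, 2018.
- Y. Dikstein, S. Liu, A. Wigderson. Sparser abelian high dimensional expanders. *CCC*, 2025.
- U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. *JACM*, 1996.
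- A. Garcia, H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. *J. Number Theory*, 1996.
- L. Golowich. From Grassmannian to simplicial high-dimensional expanders. *FOCS*, 2023.
- S. Mao. Abelian Cayley high-dimensional expanders with polylogarithmic degree. Preprint, 2026. (Cited from memory; no proof here depends on it.)
- J. Steinhardt. Does robustness imply tractability? A lower bound for planted clique in the semi-random model. arXiv:1704.05120, 2017.
- J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.
- K. Verchand, A. Pensia, S. Haque, R. Kuditipudi. High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712, 2026.

## Appendix A: Detailed Proofs

### A.1 Proof of Theorem 4.1

In each case we show that $\mu$ is certified with probability at least $0.99$, with $S$ the set of inliers, and we bound $|\mathcal L|$.

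**Case 1.** We use the overlap argument of Steinhardt et al. (2018) and Diakonikolas et al. (2018). By Gaussian concentration, the average of $t$ fixed inliers is at distance at least $(\sqrt d+u)/\sqrt t$ from $\mu$ with probability at most $e^{-u^2/2}$. There are at most $(eN/t)^t\le(2e/\alpha)^t$ subsets of size $t$. Taking $u^2=2t\log(200e/\alpha)$ shows that (1) fails with probability at most $100^{-t}$.

Two members of $\mathcal L$ are more than $2\rho$ apart. Their certifying sets therefore share at most $t-1<\alpha N/2$ indices. If $\mathcal L$ had $L=\lceil2/\alpha\rceil$ members, the union of their sets would have size at least
$$LN-\binom L2\frac{\alpha N}2>\frac{LN}2\ge n,$$
which is impossible. Hence $|\mathcal L|\le2/\alpha$.

**Case 2.** Here $h^2/\varepsilon^2\ge h/4\ge1/3$, so $\log m\le C_2h^2/\varepsilon^2$ for a constant $C_2$ that does not depend on $C_1$. The definition of $\varepsilon$ gives
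$$\log(N/d)=\log(n/d)-h\ge(C_1^2-4)\,h^2/\varepsilon^2.$$
For $C_1$ large enough, $N\ge C_3dm^4$. Lemma B.2 then gives (2) with probability $0.99$.

Suppose $\mathcal L$ contains $m$ vectors $\nu_1,\dots,\nu_m$, with certifying sets $S_1,\dots,S_m$. Let $Q_1,\dots,Q_m\in\mathcal Q_m$ be their Voronoi partition, with ties broken by index. Then
$$W:=\int\max_j\varphi_{\nu_j}=\sum_j\int_{Q_j}\varphi_{\nu_j}\le1+\sum_j\frac{|\{i\in S_j:x_i\in Q_j\}|}N\le1+\frac1\alpha\le\frac2\alpha.$$
So the density $\max_j\varphi_{\nu_j}/W$ dominates $(\alpha/2)\varphi_{\nu_j}$ for every $j$. By Lemma B.1, fewer than $m$ balls of radius $\varepsilon$ cover all the $\nu_j$. This contradicts their separation by more than $2\varepsilon$. Hence $|\mathcal L|<m$.

**Selection.** Certification is an open condition on $\nu$, and $\mathcal L$ is finite. So if $\mu$ is certified, some $\nu^*\in\mathcal L$ has $\|\nu^*-\mu\|\le2\rho$.

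Condition on $\mathcal D$. With probability $0.99$, every unit vector $w$ pointing from $\nu^*$ to another member of $\mathcal L$ satisfies
$$\langle\bar y-\mu,w\rangle\le\eta:=\sqrt{2\log(100|\mathcal L|)/k}.$$
Suppose $\hat\mu\ne\nu^*$, and let $w$ point toward $\hat\mu$. Expanding $\|\bar y-\hat\mu\|^2\le\|\bar y-\nu^*\|^2$ gives
$$\|\hat\mu-\nu^*\|\le2\langle\bar y-\nu^*,w\rangle\le4\rho+2\eta.$$
Thus $\|\hat\mu-\mu\|\le6\rho+2\eta$.

In Case 1 this is $O(\sqrt h+\alpha^{-1}\sqrt{d/n})$, and $\sqrt h<\varepsilon$. In Case 2 it is $O(\varepsilon+h/(\varepsilon\sqrt k))$, which is $O(\varepsilon)$ because $\varepsilon^2\ge h/\sqrt k$. ∎

### A.2 Proof of Theorem 5.1

**Simulation.** Suppose a density $p$ satisfies $p\ge\frac43\alpha\varphi_\mu$. Write $p$ as a mixture with weight $\frac43\alpha$ on $\varphi_\mu$. The adversary draws $n$ independent component labels. If at least $N$ labels are Gaussian, it puts the inliers in the first $N$ such positions and samples the other points itself. By the Chernoff bound, the resulting law is within total variation $e^{-N/24}\le0.01$ of $p^{\otimes n}$. Here we used $N\ge d\ge138$.

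**Packing.** Let $D\le d$ and $\delta>0$. By the Varshamov–Gilbert bound, the cube $\{\pm\delta/\sqrt D\}^D\times\{0\}^{d-D}$ has a subset $\Theta$ of size at least $e^{D/8}$ with pairwise distances greater than $\delta$. Draw $\mu$ uniformly from $\Theta$. An estimate with error at most $\delta/2$ identifies $\mu$. By Lemma B.3, this happens with probability at most $8(I+\log2)/D$, where $I$ is the mutual information between $\mu$ and all the data.

**First term.** Take $D=\lceil24h\sqrt k\rceil$ and $\delta=h/(2\sqrt D)$. Then $34\le D\le25h\sqrt k\le d$. Maximizing over the whole cube and integrating one coordinate at a time gives
$$\int\max_{\nu\in\Theta}\varphi_\nu\le(1+\delta/\sqrt D)^D\le e^{h/2}.$$
So the density $p\propto\max_{\nu\in\Theta}\varphi_\nu$ satisfies $p\ge\sqrt\alpha\,\varphi_\mu\ge2\alpha\varphi_\mu$ for every $\mu\in\Theta$.

Under $\mathcal D\sim p^{\otimes n}$, only the trusted points carry information. Thus $I\le k\delta^2/2\le D/4608$, and the success probability is at most $0.17$. Simulation adds at most $0.01$. Finally, $\delta/2\ge\sqrt h/(20k^{1/4})$.

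**Second term.** Take $D=d$ and $\delta^2=h^2/(32\log(n/d))$, so that $\delta^2\le h/32$. Let
$$p_\mu=\max\{\varphi_0,\sqrt\alpha\,\varphi_\mu\}/Z,$$
where the normalizer $Z$ lies in $[1,3/2]$. Then $p_\mu\ge\frac43\alpha\varphi_\mu$.

Under $\varphi_0$, the ratio $\sqrt\alpha\,\varphi_\mu/\varphi_0$ has the law of $V=\exp(-h/2+\delta g-\delta^2/2)$ with $g\sim\mathcal N(0,1)$. Let $s=h/(2\delta^2)\ge2$. Then
$$\mathrm{KL}(p_\mu\|\varphi_0)\le\chi^2(p_\mu\|\varphi_0)\le\mathbb E(V-1)_+^2\le\mathbb EV^s\le e^{-h^2/(8\delta^2)}=(d/n)^4.$$
Since $d/n\le1/4$, under $\mathcal D\sim p_\mu^{\otimes n}$ we have $I\le d/64+kh/64$. The success probability is again at most $0.17+0.01$. Finally, $\delta/2\ge h/(12\sqrt{\log(n/d)})$. ∎

### A.3 Proof of Lemma 6.1

Apply Lemma B.4 with $\ell=8A$. We obtain a function field over $\mathbb F$ of genus at most $r$ with at least $(8A-1)r\ge\Delta+1$ rational places. Fix distinct rational places $P_\infty,P_1,\dots,P_\Delta$.

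Let $\mathcal W_j$ be the space of functions with a pole of order at most $j$ at $P_\infty$ and no other poles. By the Riemann–Roch theorem,
$$j+1-r\le\dim\mathcal W_j\le j+1.$$
A nonzero element of $\mathcal W_j$ has at most $j$ zeros.

Let $\mathcal V$ be the dual space of $\mathcal W_{4r}$, and let $e_i\in\mathcal V$ be evaluation at $P_i$. A nonzero linear form on $\mathcal V$ is a nonzero element of $\mathcal W_{4r}$. It vanishes at no more than $4r=\Delta/A$ of the places, which proves (a).

Since $\Delta>2r$, the evaluations at $P_1,\dots,P_\Delta$ span the dual of $\mathcal W_{2r}$. This dual has dimension at least $r$. After reordering the places, there are therefore $w_1,\dots,w_r\in\mathcal W_{2r}$ with $w_j(P_i)=\mathbb I[i=j]$ for $i,j\le r$.

The products $w_jw_{j'}$ lie in $\mathcal W_{4r}$. For $v\in\mathcal V$, we may thus define the matrix
$$B(v)=\big(v(w_jw_{j'})\big)_{j,j'\in[r]},$$
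which is linear in $v$. For nonempty $J\subseteq[r]$, let $f_J(v)$ be the principal minor of $B(v)$ indexed by $J$. Let $\mathcal F$ be the span of the $f_J$.

The matrix $B(e_i)=(w_j(P_i)w_{j'}(P_i))_{j,j'}$ has the form $bb^\top$. The identity
$$\det(B+sbb^\top)=\det B+s\,b^\top\mathrm{adj}(B)\,b,$$
applied to each principal submatrix, proves (b).

Finally, $B(\sum_{i\le r}s_ie_i)=\mathrm{diag}(s_1,\dots,s_r)$. On these points, $f_J$ equals $\prod_{j\in J}s_j$. Distinct multilinear monomials are linearly independent as functions, and each $f_J$ vanishes at $0$. This proves (c). ∎

### A.4 Proof of Lemma 6.2

**Parameters.** We have $A\ge4$, so $q=64A^2\le A^5\le\alpha^{-5}$. Since $\Lambda\ge2$, we also have $d\ge\alpha^{-35}$. Let $r$ be the largest power of two with $\alpha^{-35r}\le d$. Then $q^{7r}\le d$. Moreover, $r>\log d/(70h)$, so $2^r\ge\Lambda$.

Apply Lemma 6.1. It gives $\log|\mathcal F|=(2^r-1)\log q$. This is at least $2^r\log(8A)$ and at most $q^{2r}\le d/100$, which proves (i).

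**The array.** Let $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ be the trace, and fix an additive subgroup $U\subseteq\mathbb F$ of size $A$. Define the set of rows and the set of coordinates by
$$\mathcal T=\mathcal V\times[\Delta]\times\mathbb F,\qquad\Phi=(U\setminus\{0\})\times\mathcal V.$$
Since $\Delta\le q^r$, we have $|\Phi|\le|\mathcal T|\le q^{5r+2}\le d$. We work in $\mathbb R^\Phi$, regarded as a coordinate subspace of $\mathbb R^d$, with standard basis $\mathbf b_{(u,v)}$.

Identify $[A]$ with the set of additive maps $a:U\to\mathbb F_2$. For $T=(v,i,\tau)$, set
$$z_{T,a}=\sqrt{|\mathcal V|/2}\sum_{u\in U\setminus\{0\}}(-1)^{a(u)}\,\mathbf b_{(u,\;v+\tau ue_i)}.$$
For $f\in\mathcal F$, define
$$a_f(T)(u)=\mathrm{Tr}\big(u\,f(v+\tau ue_i)\big).$$
By Lemma 6.1(b), $f(v+se_i)=f(v)+sc$ for some $c\in\mathbb F$. Therefore $a_f(T)(u)=\mathrm{Tr}(uf(v))+\mathrm{Tr}(\tau cu^2)$. This is additive in $u$, because squaring is additive in characteristic two. So $a_f$ is a valid selection.

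**Proof of (iii).** Let $M\in\{0,1\}^{\mathcal T\times\Phi}$ have ones in row $(v,i,\tau)$ exactly at the coordinates $(u,v+\tau ue_i)$. Each row of $M$ sums to $A-1$, and each column has average $1/|\mathcal V|$. Put
$$M_0=M-\frac{\mathbf 1\mathbf 1^\top}{|\mathcal V|},\qquad\sigma_f(u,v)=(-1)^{\mathrm{Tr}(uf(v))},\qquad D_f=\mathrm{diag}(\sigma_f).$$
The vectors selected by $f$ are the rows of $\sqrt{|\mathcal V|/2}\,MD_f$. Hence
$$\theta_f=\sigma_f/\sqrt{2|\mathcal V|},\tag{4}$$
and the residuals are the rows of $\sqrt{|\mathcal V|/2}\,M_0D_f$. They are orthogonal to $\theta_f$, since $M_0D_f\sigma_f=M_0\mathbf 1=0$. Their Gram matrix is $\Gamma=\frac{|\mathcal V|}2M_0M_0^\top$, which does not depend on $f$.

**Expansion.** Give real functions on $\mathcal V$ the inner product $\langle g,g'\rangle_{\mathcal V}=\mathbb E_v\,g(v)g'(v)$. Define
$$(Hg)(v)=\mathbb E_{i,\tau}\,g(v+\tau e_i),$$
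where all averages are uniform. As $w$ ranges over the linear forms on $\mathcal V$, the characters $(-1)^{\mathrm{Tr}(w(v))}$ form an orthonormal eigenbasis of $H$. The eigenvalue for $w$ is $\mathbb P_i[w(e_i)=0]$. By Lemma 6.1(a),
$$\|Hg\|_{\mathcal V}\le\|g\|_{\mathcal V}/A\quad\text{whenever }\mathbb E_v\,g(v)=0.\tag{5}$$

**Proof of (iv).** For $g\in\mathbb R^\Phi$, let $g_u$ be the function $g(u,\cdot)$ minus its average. Then
$$(M_0g)(v,i,\tau)=\sum_{u\ne0}g_u(v+\tau ue_i).$$
For a uniform row, $v+\tau ue_i$ is uniform and independent of $(i,\tau)$. For $u\ne u'$, the scalar $\tau(u'-u)$ is uniform on $\mathbb F$. Using (5),
$$\frac{\|M_0g\|^2}{|\mathcal T|}=\sum_u\|g_u\|_{\mathcal V}^2+\sum_{u\ne u'}\langle g_u,Hg_{u'}\rangle_{\mathcal V}\le\Big(1+\frac{A-2}A\Big)\sum_u\|g_u\|_{\mathcal V}^2\le\frac{2\|g\|^2}{|\mathcal V|}.$$
This gives $\Gamma\preceq|\mathcal T|I$.

**Proof of (ii).** By (4), $\|\theta_f\|^2=(A-1)/2$. Now let $f\ne f'$ and $\psi=f-f'$. Define
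$$U^\perp=\{c\in\mathbb F:\mathrm{Tr}(uc)=0\text{ for all }u\in U\},\qquad Z=\{v\in\mathcal V:\psi(v)\notin U^\perp\}.$$
The trace form is nondegenerate, so $|U^\perp|=q/A$. Each map $s\mapsto\psi(v+se_i)$ is affine, so it is either constant or a bijection of $\mathbb F$.

Suppose $Z$ were empty. Then all these maps would be constant. The $e_i$ span $\mathcal V$ by Lemma 6.1(a), so $\psi$ would equal $\psi(0)=0$ everywhere. Hence $\zeta=|Z|/|\mathcal V|$ is positive.

For $v\in Z$ and any $i$, at least a $1-1/A$ fraction of the values $s$ satisfy $v+se_i\in Z$. Together with (5), this gives
$$(1-1/A)\,\zeta\le\langle\mathbf 1_Z,H\mathbf 1_Z\rangle_{\mathcal V}\le\zeta^2+\zeta/A.$$
Thus $\zeta\ge1-2/A\ge1/2$.

For each $v\in Z$, the nonzero additive map $u\mapsto\mathrm{Tr}(u\psi(v))$ equals one at $A/2$ elements of $U$. So $\sigma_f$ and $\sigma_{f'}$ differ in at least $|\mathcal V|A/4$ coordinates. By (4), $\|\theta_f-\theta_{f'}\|^2\ge A/2$. ∎

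### A.5 Proof of Theorem 5.2

**The dataset.** Take the array of Lemma 6.2. Since $N\ge d\ge|\mathcal T|$, we can choose $T_1,\dots,T_N\in\mathcal T$ so that each row occurs at most $2N/|\mathcal T|$ times. Let $\Gamma'=(\Gamma_{T_jT_{j'}})_{j,j'\in[N]}$. Then $\Gamma'=E\Gamma E^\top$ for a row-repetition matrix $E$ with $\|E\|_{\mathrm{op}}^2\le2N/|\mathcal T|$. Property (iv) gives $\Gamma'\preceq2NI$.

Draw the following three objects independently:

- a matrix $G\in\mathbb R^{d\times d}$ with i.i.d. $\mathcal N(0,1/(2N))$ entries;
- a matrix $\Xi=(\xi_1,\dots,\xi_N)\in\mathbb R^{d\times N}$ with i.i.d. rows from $\mathcal N(0,\,I_N-\Gamma'/(2N))$;
- a uniform $f\in\mathcal F$.

The dataset $\mathcal D$ consists of the $AN\le n$ points
$$x_{j,a}=Gz_{T_j,a}+\xi_j,\qquad j\in[N],\ a\in[A],$$
listed in a fixed order and padded with zeros. In particular, $\mathcal D$ is independent of $f$. The true mean is $\mu_f=G\theta_f$, and the inliers are the points $x_{j,a_f(T_j)}$.

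**The inliers are exactly Gaussian.** Fix $f$. The vectors
$$x_{j,a_f(T_j)}-\mu_f=G\big(z_{T_j,a_f(T_j)}-\theta_f\big)+\xi_j,\qquad j\in[N],$$
together with $\mu_f$, are jointly Gaussian and centered, and their $d$ coordinates are independent. By (iii), in each coordinate these $N$ vectors have covariance matrix
$$\Gamma'/(2N)+\big(I_N-\Gamma'/(2N)\big)=I_N.$$
Also by (iii), they are uncorrelated with $\mu_f$. So, given $f$ and $\mu_f$, the inliers are i.i.d. $\mathcal N(\mu_f,I_d)$.

An adversary who sees the mean and the inliers can sample $\mathcal D$ from its conditional law. Our construction is therefore a mixture of valid instances, and it suffices to bound the average success probability.

**Separation.** For $f\ne f'$, the variable $\|\mu_f-\mu_{f'}\|^2$ is distributed as $\|\theta_f-\theta_{f'}\|^2\chi_d^2/(2N)$. We have $\mathbb P(\chi_d^2\le d/2)\le e^{-d/16}$. By (i), (ii) and a union bound, with probability at least $1-e^{d/50-d/16}\ge0.99$,
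$$\|\mu_f-\mu_{f'}\|^2>\frac{Ad}{8N}>\frac d{16\alpha^2n}=(2R)^2\quad\text{for all }f\ne f'.\tag{6}$$
This event depends only on $G$. On it, a ball of radius $R$ contains at most one of the means.

**Proof of (b).** Given $(G,\Xi)$, the list is independent of $f$. Since $|\mathcal F|\ge32^\Lambda$, the success probability is at most $0.01+(e/32)^\Lambda<1/2$.

**Proof of (a).** Reveal $(G,\Xi)$ to the learner. Comparing the law of the trusted samples with $\mathcal N(0,I_d)^{\otimes k}$ gives
$$I(f;G,\Xi,y_1,\dots,y_k)\le\frac k2\,\mathbb E\|\mu_f\|^2\le\frac{kAd}{8N}\le\frac k{8\alpha}\le\frac\Lambda8.$$
On the event (6), an estimate with error at most $R$ identifies $f$. By Lemma B.3, the success probability is at most
$$0.01+\frac{\Lambda/8+\log2}{\Lambda\log32}<\frac12.\qquad∎$$

### A.6 Proof of Theorem 5.5

Here $\Lambda\ge2k\ge2$, so Lemma 6.2 applies. Draw $f$ uniformly from $\mathcal F$. Let the true distribution be the law of $z_{T,a_f(T)}$ for a uniform row $T$. Its mean is $\theta_f$. Its covariance has the same nonzero eigenvalues as $\Gamma/|\mathcal T|$, so it is at most $I_d$.

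Generate the inliers from independent uniform rows $T_1,\dots,T_N$. The adversary presents all entries $z_{T_j,a}$, ordered by $(j,a)$ and padded with zeros. This dataset is independent of $f$.

Each trusted sample is determined by a row, which is independent of $f$, and a label in $[A]$. The total information about $f$ is therefore at most $k\log A$.

By (ii), distinct means are at distance at least $\sqrt{A/2}>1/(2\sqrt\alpha)$. So an estimate with error at most $1/(4\sqrt\alpha)$ identifies $f$. By Lemma B.3 and (i), this happens with probability at most
$$\frac{k\log A+\log2}{\Lambda\log(8A)}\le\frac k\Lambda\le\frac12.\qquad∎$$

## Appendix B: Technical Lemmas

**Lemma B.1** (Chen et al., 2025, Section 4). *There is an absolute constant $C_0$ with the following property. Let $p$ be a probability density on $\mathbb R^d$, let $\beta\in(0,1/2]$, and let $0<\varepsilon\le10\sqrt{\log(1/\beta)}$. Then the set $\{\nu:p\ge\beta\varphi_\nu\text{ everywhere}\}$ can be covered by at most $\exp(C_0\log^2(1/\beta)/\varepsilon^2)$ closed balls of radius $\varepsilon$.*

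**Lemma B.2.** *There is an absolute constant $C_3$ with the following property. If $m\ge2$ and $N\ge C_3dm^4$, then with probability at least $0.99$, the empirical distribution of $N$ i.i.d. points in $\mathbb R^d$ differs from their law by less than $1/m$, uniformly over $\mathcal Q_m$.*

*Proof.* The class $\mathcal Q_m$ has VC dimension $O(dm\log m)$ (Blumer et al., 1989). By the VC inequality, the uniform deviation is $O(\sqrt{dm\log m/N})$ with probability $0.99$. ∎

**Lemma B.3** (Fano's inequality). *Let $f$ be uniform on a finite set $\mathcal F$ with $|\mathcal F|\ge2$. Every possibly randomized estimate $\hat f$ based on $Y$ satisfies*
$$\mathbb P(\hat f=f)\le\frac{I(f;Y)+\log2}{\log|\mathcal F|}.$$
*Moreover, $I(f;Y)\le\mathbb E_f\,\mathrm{KL}(P_{Y\mid f}\|Q)$ for every law $Q$.*

**Lemma B.4.** *Let $\ell\ge4$ and $r\ge1$ be powers of two. There is a function field with full constant field $\mathbb F_{\ell^2}$, genus at most $r$, and at least $(\ell-1)r$ rational places.*

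*Proof.* Garcia and Stichtenoth (1996) construct function fields $E_1\subset E_2\subset\cdots$ with full constant field $\mathbb F_{\ell^2}$ and the following properties:

- $E_1$ is rational, and each $E_{j+1}/E_j$ is Galois of degree $\ell$;
- $E_j$ has genus at most $\ell^j$;
- $\ell^2-\ell$ rational places of $E_1$ split completely in every $E_j$.

If $r\le\ell$, take $E_1$, which has genus zero and $\ell^2+1$ rational places.

Otherwise, choose $j\ge2$ with $\ell^{j-1}<r\le\ell^j$. The Galois group of $E_j/E_{j-1}$ is a $2$-group, so it has a subgroup of order $\ell^j/r$. Its fixed field $E$ has degree $r/\ell$ over $E_1$. Hence $E$ has at least $(\ell^2-\ell)r/\ell=(\ell-1)r$ rational places. By the Hurwitz genus formula,
$$\frac{\ell^j}r\,\big(g(E)-1\big)\le g(E_j)-1<\ell^j,$$
so $g(E)\le r$. ∎
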